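\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{{\cal F}}
\newcommand{\GG}{{\cal G}}
\newcommand{\HH}{{\cal H}}
\newcommand{\PS}{{\cal S}}
\newcommand{\E}{{\rm E}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dinf}[1]{\longrightarrow_{#1}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\begin{document}

\title{A short proof that the influence of a randomised process is causal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Summary}. A theorem of Commenges and G\'egout-Petit says that if a non-influenced process, such as a randomised treatment, influences an outcome in a small system, then this influence is causal. We prove it by taking two independent subjects and giving the first the treatment record of the second. If there is no causal influence, the mixed record obeys the original equation, so it has the original law. The argument needs one elementary lemma on independent filtrations and treats counting processes and diffusions together. The faithfulness assumption is not needed. The hypothesis on the equation is understood as in the original proof, and an example shows why this reading matters.\vspace{3mm}

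\noindent{\em Keywords}: Causal influence; Doob-Meyer decomposition; independent copy; local independence; randomisation; uniqueness in law.

\section{Introduction}

Since Fisher (1935), randomisation has been the main ground for reading an association as an effect. For phenomena which evolve in time, association is replaced by an asymmetric notion of influence, due to Granger (1969) and Schweder (1970) and expressed through compensators by Aalen (1987). Commenges and G\'egout-Petit (2007), hereafter CG, call an influence causal when it is present in a sufficiently rich, or ``perfect'', system. Their Theorem 1 justifies randomisation in this setting, for diffusions with jumps which are unique in law.

The proof in CG splits the influence graph into groups (their Lemma 3). It then uses an equivalence between dynamical independence and conditional independence given the attributes (their Lemma 4), which is stated under a faithfulness assumption. The harder half of this equivalence is outlined in their Appendix B, by constructing new solutions from independent Brownian motions; the extension to jumps is asserted there.

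Related independence results are known under other hypotheses. Didelez (2008) proves Markov properties and a likelihood factorisation for point processes. G\'egout-Petit and Commenges (2010, Proposition 2) and Boeken and Mooij (2026) work with solutions which are functionals of the driving noises. Uniqueness in law does not provide such a representation (Tsirelson, 1975). Ethier and Kurtz (1986, Theorem 4.10.1) and Criens (2020) obtain independence from uniqueness for two separate martingale problems, by changes of measure.

Our purpose is to give a short and complete proof of the theorem of CG. We keep their idea of comparing the system, through uniqueness in law, with a solution whose parts are independent. The simplification is that this solution need not be constructed. The compensator of a randomised process does not involve the attributes, so the process can be replaced by an ordinary independent copy while everything else is left in place. This exchange of treatments between subjects is in the spirit of Fisher's randomisation test.

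Section 2 recalls the definitions and hypotheses, and section 3 contains the proof. Two appendices concern only the meaning of the hypotheses.

\section{Systems and influences}

\subsection{Notations}

We work under the true probability $P^*$, with time running over $[0,\tau]$ or $[0,\infty)$. Filtrations are always completed and made right-continuous. A {\em system} $\PS=(A,X)$ consists of a random vector $A$ of attributes and a multivariate c\`adl\`ag process $X$. Its filtration $(\FF^{A,X}_t)$ is generated by $A$ and $(X_s)_{s\le t}$, and we use the same notation for other collections of attributes and components. In this filtration each component has a Doob-Meyer decomposition
$$X_{kt}=X_{k0}+\Lambda_{kt}+M_{kt},$$
where the compensator $\Lambda_k$ is predictable of finite variation, $M_k$ is a local martingale, and both start at zero. The standing assumptions of CG are the following.

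{\bf A1}. For $k\ne l$, the product $M_kM_l$ is a local martingale.

{\bf A2}. A component which is not a counting process is continuous, and then $M_k^2-c_k$ is a local martingale for a deterministic bracket $c_k$.

In particular all jumps are bounded. We shall use one textbook fact.

{\bf (F)}. A semi-martingale with bounded jumps has a unique Doob-Meyer decomposition in every sub-filtration to which it is adapted.

\noindent Indeed it remains a semi-martingale by Stricker's theorem (Protter, 2005, Theorem II.4), and bounded jumps make it special (Jacod and Shiryaev, 1987, Lemma I.4.24).

\subsection{Direct and causal influence}

The following notions are those of CG.

\begin{Definition}[Direct influence]
For $l\ne k$, we write $X_l\dinf{\PS}X_k$ when $\Lambda_k$ fails to be predictable in the filtration generated by $A$ and the components other than $X_l$. One group of components directly influences another when there is such an arrow from a member of the first to a member of the second.
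\end{Definition}

From now on $\PS^1=(A^1,(I,X_j))$ is nested in $\PS^M=(A,X)$: that is, $\sigma(A^1)\subset\sigma(A)$, and $I$ and $X_j$ are among the components of $X$. In CG, $\PS^M$ ends an approximating sequence for $\PS^1$ and is {\em perfect}, meaning that the physical laws applied to it reproduce $P^*$ on the events of $\PS^1$. Only the nesting will enter the proof.

\begin{Definition}[Causal influence]
When $\PS^M$ is perfect for $\PS^1$, $I$ causally influences $X_j$ if a chain of direct influences in $\PS^M$ leads from $I$ to $X_j$.
\end{Definition}

\begin{Definition}[Non-influenced process]
We call $I$ non-influenced if $I\ind A$ and no other component directly influences $I$ in $\PS^M$.
\end{Definition}

CG require this in every system of the sequence; we need it only in $\PS^M$.

\subsection{The differential equation}\label{equation}

Let $V$ be a group of components of $X$ which contains $X_j$ and is disjoint from $I$. The theorem of CG concerns $V=X_j$. We keep their labels for the two assumptions on $(I,V)$.

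{\bf (a)}. In $\PS^M$, no component outside $(I,V)$ directly influences $I$ or $V$.

{\bf (c)}. The decomposition of $(I,V)$ in $\PS^M$ is given by an equation
\begin{equation}\label{sde}
dI_t=\lambda_I(t,A,I,V)\,dt+dM_{It},\qquad
dV_t=\lambda_V(t,A,I,V)\,dt+dM_{Vt}
\end{equation}
for which uniqueness in law holds.

The coefficients are measurable and may depend on the paths up to time $t$. As in Appendix B of CG, {\em the equation follows the arrows}: a group which does not directly influence $I$ (respectively $V$) is not an argument of $\lambda_I$ (respectively $\lambda_V$), and uniqueness refers to the equation so written. This convention is part of (c). If it is omitted the theorem is false (see our Appendix B).

A {\em solution} of (\ref{sde}) is a triple $(A,I,V)$ on any filtered probability space, with $A$ known at time zero and $(I,V)$ adapted, such that the processes $M_k$ defined by (\ref{sde}) are local martingales satisfying {\bf A1} and {\bf A2}. The type of each component and the brackets $c_k$ are prescribed. {\em Uniqueness in law} means that the law of a solution is determined by that of $(A,I_0,V_0)$. Appendix A makes the routine check that this follows from uniqueness given the attributes, which is the wording of CG.

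\section{Causal influence of a non-influenced process}

\subsection{Independent filtrations}

The following lemma is classical; see for instance Di Tella (2020, Lemma A.4) for part (i).

\begin{Lemma}[Independent filtrations]\label{indep}
Let $(\GG_t)$ and $(\HH_t)$ be independent filtrations.
\begin{itemize}
\item[(i)] If $L$ is a $(\GG_t)$-local martingale and $N$ an $(\HH_t)$-local martingale, both starting at zero, then $L$, $N$ and $LN$ are $(\GG_t\vee\HH_t)$-local martingales.
\item[(ii)] If a $(\GG_t\vee\HH_t)$-semi-martingale with bounded jumps is $(\GG_t)$-adapted, then its compensator is $(\GG_t)$-predictable.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.} (i) Stopping each process in its own filtration, we may suppose that both are martingales. For $s\le t$, $G\in\GG_s$ and $H\in\HH_s$,
$$\E[L_tN_t1_{G\cap H}]=\E[L_t1_G]\,\E[N_t1_H]=\E[L_s1_G]\,\E[N_s1_H]=\E[L_sN_s1_{G\cap H}].$$
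The sets $G\cap H$ form a $\pi$-system generating $\GG_s\vee\HH_s$, so $LN$ is a martingale; being right-continuous, it remains one after the usual augmentation. The same computation with one factor equal to $1$ deals with $L$ and $N$.

(ii) By (F) the process has a decomposition in $(\GG_t)$. By (i) this is also a decomposition in $(\GG_t\vee\HH_t)$, where there is only one. \hfill$\Box$

\subsection{The theorem}

\begin{Theorem}[Commenges and G\'egout-Petit, without faithfulness]\label{main}
Suppose that $I$ is non-influenced, that $(I,V)$ satisfies (a) and (c), and that $I_0$ and $V_0$ are independent given $A$. Then
$$I\dinf{\PS^1}X_j\quad\mbox{implies}\quad I\dinf{\PS^M}V.$$
In particular, when $V=X_j$ and $\PS^M$ is perfect for $\PS^1$, a direct influence of $I$ on $X_j$ in $\PS^1$ is causal.
\end{Theorem}

\noindent{\bf Proof.} Suppose that $I$ does not directly influence $V$ in $\PS^M$. As $I$ is non-influenced, equation (\ref{sde}) reads
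\begin{equation}\label{split}
dI_t=\lambda_I(t,A,I)\,dt+dM_{It},\qquad
dV_t=\lambda_V(t,A,V)\,dt+dM_{Vt}.
\end{equation}

{\em Step 1: $M_I$ is a function of $I$ alone.} By (\ref{split}), $M_I$ is $(\FF^{A,I}_t)$-adapted and has bounded jumps. Stopped when $|M_I|$ first exceeds $n$, it is a bounded martingale of $\PS^M$, hence of $(\FF^{A,I}_t)$ by the tower property. So the first equation in (\ref{split}) is also the decomposition of $I$ in $(\FF^{A,I}_t)$. Since $I\ind A$, Lemma \ref{indep}(ii) shows that its compensator is $(\FF^I_t)$-predictable. Thus there are measurable maps $\phi_t$ such that, almost surely,
\begin{equation}\label{phi}
M_{It}=I_t-I_0-\int_0^t\lambda_I(s,A,I)\,ds=\phi_t(I).
\end{equation}

{\em Step 2: exchange of treatments.} On the product of the probability space with itself, take an independent copy of $\PS^M$ and mark it with primes. Since $I\ind A$, the pair $(A,I')$ has the law of $(A,I)$. The last equality in (\ref{phi}) therefore holds with $I'$ in place of $I$, and $\phi_t(I')=M'_{It}$. By right-continuity,
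$$dI'_t=\lambda_I(t,A,I')\,dt+dM'_{It},\qquad dV_t=\lambda_V(t,A,V)\,dt+dM_{Vt}.$$
Apply Lemma \ref{indep}(i) to the filtrations of the two copies. The local martingales of each copy, including those listed in {\bf A1} and {\bf A2}, remain local martingales in the joint filtration. The products of a component of $M'_I$ and a component of $M_V$ are local martingales too. Hence $(A,I',V)$ is a solution of (\ref{split}).

{\em Step 3: uniqueness.} The hypotheses give
$$P^*(I_0\in\cdot\mid A,V_0)=P^*(I_0\in\cdot\mid A)=P^*(I_0\in\cdot),$$
so $(A,I_0,V_0)$ has the law of $(A,I'_0,V_0)$. By (c), $(A,I,V)$ has the law of $(A,I',V)$, that is
\begin{equation}\label{final}
I\ind(A,V).
\end{equation}
In particular $(\FF^{A^1,X_j}_t)$ and $(\FF^I_t)$ are independent. By Lemma \ref{indep}(ii), the compensator of $X_j$ in $\PS^1$ is $(\FF^{A^1,X_j}_t)$-predictable. So $I$ does not directly influence $X_j$ in $\PS^1$. \hfill$\Box$

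\subsection{Implications for randomised trials}

A treatment usually acts through intermediate processes, and then (a) fails for $V=X_j$. In that case take for $V$ the outcome $X_j$ together with all its ancestors other than $I$ in the graph of $\PS^M$. Assumption (a) is then automatic for a non-influenced $I$, and any arrow from $I$ into $V$ starts a path to $X_j$. So Theorem \ref{main} again gives causal influence, provided that (c) and the condition on initial values hold for this $V$. Neither the intermediate processes nor the attributes outside $A^1$ need to be observed. In the absence of causal influence, (\ref{final}) shows moreover that the whole treatment record is independent of the attributes, the outcome and its ancestors taken together.

\section{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Aalen, O. O. (1987) Dynamic modelling and causality. {\em Scand. Actuarial J.}, 177--190.

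Boeken, P. and Mooij, J. M. (2026) Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.

Commenges, D. and G\'egout-Petit, A. (2007) A general dynamical statistical model with possible causal interpretation. arXiv:0710.4396, whose numbering we follow. Journal version: {\em J. Roy. Statist. Soc. B} (2009), {\bf 71}, 719--736.

Criens, D. (2020) A dual Yamada-Watanabe theorem for L\'evy driven stochastic differential equations. arXiv:2010.11579.

Didelez, V. (2006) Asymmetric separation for local independence graphs. {\em Proc. 22nd Conf. on Uncertainty in Artificial Intelligence}. arXiv:1206.6841.

Didelez, V. (2008) Graphical models for marked point processes based on local independence. {\em J. Roy. Statist. Soc. B}, {\bf 70}, 245--264.

Di Tella, P. (2020) On the propagation of the weak representation property in independently enlarged filtrations: the general case. arXiv:2003.11636.

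Ethier, S. N. and Kurtz, T. G. (1986) {\em Markov Processes: Characterization and Convergence}. New York: Wiley.

Fisher, R. A. (1935) {\em The Design of Experiments}. Edinburgh: Oliver and Boyd.

G\'egout-Petit, A. and Commenges, D. (2010) A general definition of influence between stochastic processes. {\em Lifetime Data Analysis}, {\bf 16}, 33--44. arXiv:0905.3619.

Granger, C. W. J. (1969) Investigating causal relations by econometric models and cross-spectral methods. {\em Econometrica}, {\bf 37}, 424--438.

Jacod, J. (1979) {\em Calcul Stochastique et Probl\`emes de Martingales}. Lecture Notes in Math., {\bf 714}. Berlin: Springer.

Jacod, J. and Shiryaev, A. N. (1987) {\em Limit Theorems for Stochastic Processes}. Berlin: Springer.

Protter, P. E. (2005) {\em Stochastic Integration and Differential Equations}, 2nd edn. Berlin: Springer.

Schweder, T. (1970) Composable Markov processes. {\em J. Appl. Probab.}, {\bf 7}, 400--410.

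Tsirelson, B. S. (1975) An example of a stochastic differential equation having no strong solution. {\em Theory Probab. Appl.}, {\bf 20}, 416--418.

}

\section*{Appendix A: Uniqueness given the attributes}

CG assume uniqueness in law for each given value of the attributes, and refer to Jacod and Shiryaev (1987, \S III.2) for diffusions with jumps. It does not matter whether such a process is specified by its characteristics or by an equation driven by a Brownian motion and a Poisson measure: the two descriptions define the same set of laws (their Theorem III.2.26; see Jacod, 1979, Chapter XIV, for path-dependent coefficients).

Let $(A,Z)$, with $Z=(I,V)$, be a solution in the sense of section \ref{equation}. Its continuous components have the prescribed drifts and brackets. For two counting components, $[M_k,M_l]$ counts their common jumps; it is a local martingale by {\bf A1}, so it vanishes. The jump measure of $Z$ thus has compensator $\sum_k\lambda_k\,dt\,\delta_{e_k}$, where $k$ runs over the counting components and $e_k$ is the $k$th unit vector. So $Z$ has the prescribed characteristics.

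This remains true conditionally on $A$. Let $L$ be one of $M_k$, $M_kM_l$ and $M_k^2-c_k$, stopped when $\max_k|M_k|$ first exceeds $n$. As $A$ is known at time zero, $\E[(L_t-L_s)1_G\mid A]=0$ for $s<t$ and $G\in\sigma(Z_u,u\le s)$. Countably many of these identities imply the rest. Hence, under the conditional law given $A=a$, $Z$ is a solution with attribute $a$, for almost every $a$. Now take two solutions with the same law of $(A,Z_0)$. For almost every $a$ their conditional initial laws agree, hence so do their conditional laws. Integrating over $a$ gives the uniqueness stated in section \ref{equation}.

\section*{Appendix B: Why the equation must follow the arrows}

Definition 1 removes one component at a time. Didelez (2006, 2008) pointed out that two components carrying the same information can then hide each other's influence, and excluded this by a separability condition. The following example shows that {\bf A1} and {\bf A2} do not exclude it.

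Let $T$ be a standard exponential variable and $W_1,W_2$ Brownian motions, all independent. With no attributes, put
$$I_t=1_{\{T\le t\}},\qquad Y_t=(t-T)^++W_{1t},\qquad C_t=\{(t-T)^+\}^{1/4}+W_{2t}.$$
Let $\PS^1$ have state $(I,Y)$, and take as perfect system $\PS^M$ the one with state $(I,Y,C)$. The compensators are $t\wedge T$, $(t-T)^+$ and $\{(t-T)^+\}^{1/4}$, and {\bf A1} and {\bf A2} hold.

Almost surely, $T<t$ if and only if $C$ is not H\"older continuous of order $1/3$ on $[0,t]$. So all three compensators are predictable for the filtration of $C$, as well as for that of $I$. Removing one component always leaves $I$ or $C$, and therefore $\PS^M$ has no arrows.

On the other hand $I\dinf{\PS^1}Y$. Indeed, on a bounded interval, the conditional laws of $Y$ given $T$ are all equivalent to Wiener measure by the Cameron-Martin theorem. For $t>0$ the event $\{(t-T)^+>0\}$ thus cannot be determined by $Y$.

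Yet $I$ is non-influenced, (a) holds and the initial values are constant. The pair $(I,Y)$ solves the linear equation
$$dI_t=(1-I_{t-})\,dt+dM_{It},\qquad dY_t=I_t\,dt+dW_{1t},$$
which is unique in law. Faithfulness, which asks that an arrow survive the removal of other components, holds because $\PS^M$ has none. The only requirement which fails is the convention of section \ref{equation}: $I$ occurs in the equation of $Y$ although there is no arrow from $I$ to $Y$ in $\PS^M$.

\end{document}
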